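# Totally Disconnected Chebyshev Suns and Noncontractible Finite-Dimensional Suns in Minimal Time Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimal time problems with constant convex dynamics in which every initial state has an optimal trajectory that stays optimal when it is prolonged backward indefinitely. The targets with this property are the suns of approximation theory. We show that the property gives no stability, even when all optimal solutions are unique. Namely, the nonseparable space $\ell_1(\mathfrak c)$, with its unit ball as the dynamics, contains an unbounded totally disconnected Chebyshev sun, whose projection is discontinuous at every out-of-set point. In finite dimensions we obtain two classification theorems, in which the space and the dynamics may depend on the given polyhedron. A compact polyhedron is homotopy equivalent to a sun for some symmetric dynamics if and only if it is connected. A compact polyhedron with more than one point is homeomorphic to a sun for some, possibly asymmetric, dynamics if and only if it has no isolated points. In particular, suns in finite-dimensional normed spaces need be neither simply connected nor acyclic.

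**Keywords** Minimal time function · Minimal time projection · Sun · Chebyshev set · Homotopy type

**Mathematics Subject Classifications (2020)** 41A65 · 49J53 · 46B20 · 54C65

## 1 Introduction

Let $X$ be a real Banach space and let $C\subset X$ be a nonempty closed *target*. Let the *dynamics* $F\subset X$ be closed, convex and bounded, with $0\in\operatorname{int}F$. These are our *standing assumptions*. Steering a state $x\in X$ to $C$ as fast as possible along $\dot x\in F$ is the *minimal time problem*

$$\text{minimize } t\ge0\ \text{ subject to }\ (x+tF)\cap C\ne\emptyset. \tag{1.1}$$

With $\rho_F$ the Minkowski gauge of $F$, its value and its solutions are described by the *minimal time function* and the *minimal time projection*

$$T(x):=\inf_{y\in C}\rho_F(y-x),\qquad \Pi(x):=\{y\in C\mid \rho_F(y-x)=T(x)\}. \tag{1.2}$$

If $F$ is the unit ball, these are the distance function and the metric projection.

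Colombo, Goncharov and Mordukhovich [8] study how existence and uniqueness of the projection are related to regularity of $T$. Their main hypothesis is the Fréchet subdifferentiability of $T$ at $x\notin C$. By [8, Corollary 3.2], it gives $T(x-su)=T(x)+s+o(s)$ as $s\downarrow0$ for every optimal velocity $u=(y-x)/T(x)$, $y\in\Pi(x)$. Thus optimal trajectories can be prolonged backward to first order. For the Hilbert ball, the external sphere conditions used in [7, 9, 12] provide an exact prolongation for a short time. The strongest requirement of this kind on a trajectory is

$$T(x-su)=T(x)+s\quad\text{for all } s\ge0. \tag{1.3}$$

A target for which each $x\notin C$ has an optimal velocity satisfying (1.3) is a *sun*, a notion going back to Efimov and Stechkin [11]. It is a *Chebyshev sun* if, in addition, every set $\Pi(x)$ is a singleton.

Examples 5.1 and 5.2 of [8] show that uniqueness at one point does not imply regularity at that point. Our main objective is the global version of this issue. Does (1.3), with or without uniqueness, allow optimal or nearly optimal solutions to be chosen continuously in the initial state? The obstructions are topological, and they lead to two questions.

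**(Q1)** Is every Chebyshev sun in a Banach space connected?

**(Q2)** Is every sun in a finite-dimensional normed space contractible, or at least acyclic?

The topology of suns has a long history; see the surveys [2, 17]. Suns in smooth spaces are convex. Koshcheev [14] proved that compact suns, and suns in uniformly nonsquare Banach spaces, are connected. Brown [5, 6] proved that suns in finite-dimensional normed spaces are path-connected. He also showed that all their homotopy groups vanish in dimension two and in the finite-dimensional (BM)-spaces. Alimov [1] constructed continuous nearly optimal selections for strict suns in dimensions at most three.

On the negative side, Dunham [10] and Klee [13] found disconnected Chebyshev sets. These have isolated points, so they are not suns. The nonconvex Chebyshev sets recently constructed in Hilbert spaces [18] are not suns either. Koshcheev [15] found a disconnected sun in an infinite-dimensional space, and Tsar'kov [16] found a sun in a four-dimensional normed space that meets some ball in a disconnected set. To our knowledge, these results leave (Q1) and (Q2) open.

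We answer both questions in the negative.

- The nonseparable space $\ell_1(\mathfrak c)$ contains an unbounded *totally disconnected* Chebyshev sun (Corollary 3.4). A sun with more than one point has no isolated points, so "totally disconnected" cannot be replaced by "discrete".
- *Every* connected compact polyhedron is homotopy equivalent to a compact sun in a suitable finite-dimensional normed space (Theorem 4.2). So the connectedness established by Koshcheev and Brown is the only restriction on the polyhedral homotopy type.
- If the dynamics may be a simplex, every compact polyhedron without isolated points is even *homeomorphic* to a sun (Theorem 5.1).

Our infinite-dimensional construction borrows from Klee [13] the idea of spending a new coordinate of $\ell_1(\mathfrak c)$ on each point that still needs a projection. The new ingredient is an auxiliary metric that equals the norm distance along the lines of a partition of the space and is strictly smaller on all other pairs. The finite-dimensional constructions use minima of maxima of coordinates. The value of such a function can be certified by a small fraction of its variables, as is familiar for the Boolean "tribes" function of Ben-Or and Linial [3].

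Section 2 collects definitions and auxiliary facts. Section 3 deals with (Q1) and Section 4 with (Q2). Section 5 treats asymmetric dynamics and gives a sun in a finite-dimensional normed space that is not a neighborhood retract.

## 2 Basic Definitions and Preliminaries

Given $x\notin C$ and $y\in\Pi(x)$, put $x^s:=y+s(x-y)$. We call $y$ a *solar point* for $x$ if $y\in\Pi(x^s)$ for all $s\ge0$. This is automatic for $s\le1$, and $\rho_F(y-x^s)=sT(x)$. Hence solarity is equivalent to (1.3), and also to

$$T(x^s)\ge sT(x)\quad\text{for all } s\ge1. \tag{2.1}$$

The target is a *sun* if every $x\notin C$ has a solar point. It is a *strict sun* if, moreover, all points of $\Pi(x)$ are solar. Chebyshev suns are thus strict suns. A sun *in a normed space* is a sun for the unit ball. Equivalently, it is a sun for a *symmetric* dynamics $F=-F$.

The following two facts are classical for norms. We include the proofs to cover asymmetric dynamics.

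**Proposition 2.1 (convex targets and isolated points).**

(i) *If $C$ is convex and $x\notin C$, then every $y\in\Pi(x)$ is solar.*

(ii) *A sun that has an isolated point is a singleton.*

**Proof.** For $z\in C$ and $s\ge1$, convexity gives $z':=y+(z-y)/s\in C$. Therefore $\rho_F(z-x^s)=s\rho_F(z'-x)\ge sT(x)$, which proves (i).

Now let $y$ be an isolated point of a sun $C$, and suppose that $z\in C\setminus\{y\}$. A point $x\neq y$ of the segment $[y,z]$ that is close enough to $y$ satisfies $x\notin C$ and $\Pi(x)=\{y\}$. Solarity yields $y\in\Pi(z)=\{z\}$, a contradiction. △

For $\varepsilon>0$, the *approximate projection* is defined as in [8] by

$$\Pi(x,\varepsilon):=\{y\in C\mid\rho_F(y-x)\le T(x)+\varepsilon\}.$$

A *compact polyhedron* is the geometric realization of a nonempty finite simplicial complex. We regard a complex as a family of sets of vertices, its *faces*, which includes the empty set. The other sets of vertices are its *nonfaces*.

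We use the following two results from the literature.

- *Nerve theorem* (see [4, Section 10]). A finite union of nonempty convex polytopes $C_a$, $a\in V$, is homotopy equivalent to the complex formed by the sets $S\subset V$ with $\bigcap_{a\in S}C_a\neq\emptyset$.
- *Koshcheev–Brown theorem* [6, Theorem 3]. Every sun in a finite-dimensional normed space is path-connected.

Connectedness will enter our construction through the next observation.

**Lemma 2.2 (completion of the edge graph).** *Every connected finite simplicial complex is homotopy equivalent to one in which any two vertices span an edge.*

**Proof.** If some edge is missing, connectedness provides nonadjacent vertices $a,c$ with a common neighbor $b$. Add the edge $\{a,c\}$ and the triangle $\{a,b,c\}$. The new edge lies in no other triangle, so the new complex deformation retracts onto the old one. Repeat this until no edge is missing. △

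## 3 Disconnected Chebyshev Suns via an Auxiliary Metric

In this section $Y\ne\{0\}$ is a separable Banach space and $\kappa$ is the first ordinal of cardinality $\mathfrak c=2^{\aleph_0}$. We work in

$$X:=Y\oplus_1\ell_1(\kappa),$$

with the closed unit ball as the dynamics $F$.

Let $e_\alpha$, $\alpha<\kappa$, be the unit vectors of $\ell_1(\kappa)$, and let $w(\alpha)$ be the corresponding coordinates of $w\in X$. For $\alpha\le\kappa$, let $P_\alpha$ be the projection that sets all coordinates of index at least $\alpha$ to zero, and put $X_\alpha:=P_\alpha X$. Then $X_0=Y$, and $P_\beta w\to P_\alpha w$ as $\beta\uparrow\alpha$ for each limit ordinal $\alpha$. Supports are countable and $\kappa$ has uncountable cofinality. Hence $X=\bigcup_{\alpha<\kappa}X_\alpha$, and $X$ has cardinality $\mathfrak c$.

**Theorem 3.1 (Chebyshev suns with prescribed connected subsets).** *For every nonempty closed set $Z\subset Y$ there is a closed set $C\subset X$ with $C\cap Y=Z$ that has the following properties.*

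(i) *The projection $\Pi$ is single-valued on $X$, and each of its fibers is a straight line. In particular, $C$ is a Chebyshev sun.*

(ii) *Every connected subset of $C$ with more than one point is contained in $Z$.*

(iii) *The set $C$ is unbounded, and $\Pi$ is discontinuous at every point of $X\setminus C$.*

We precede the proof with two lemmas. The first one selects the fibers of the projection.

**Lemma 3.2 (partition into coordinate lines).** *There are points $x_\alpha\in X_\alpha$, $\alpha<\kappa$, such that the lines $L_\alpha:=x_\alpha+\mathbb Re_\alpha$ form a partition of $X$.*

**Proof.** Well-order $X$ in type $\kappa$, and let $x_\alpha$ be the first point of $X_\alpha\setminus\bigcup_{\beta<\alpha}L_\beta$. This set is nonempty, because there are fewer than $\mathfrak c$ earlier lines and each of them meets $Y$ at most once.

The earlier lines lie in $X_\alpha$, while $L_\alpha\cap X_\alpha=\{x_\alpha\}$. So the lines are pairwise disjoint. If some $w\in X_\gamma$ lay on no line, it would be preceded by the $\mathfrak c$ distinct points $x_\alpha$, $\gamma\le\alpha<\kappa$. This is impossible. △

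**Lemma 3.3 (a metric that detects the lines).** *There is a metric $d$ on $X$ such that*

$$\tfrac12\|w-w'\|\le d(w,w')\le\|w-w'\|, \tag{3.1}$$

*with equality on the right if and only if $w$ and $w'$ lie on the same line $L_\alpha$. Moreover, for all $\alpha<\kappa$, $z,z'\in X_\alpha$ and $t\in\mathbb R$,*

$$d(x_\alpha+te_\alpha,z)=d(x_\alpha,z)+|t|, \tag{3.2}$$

$$d(z+te_\alpha,z')\ge d(z,z')+\tfrac12|t|. \tag{3.3}$$

**Proof.** *Step 1: an extension formula.* For real numbers $a,n,s$ with $|a|\le n$, put

$$\mu:=\frac{1-e^{-|s|}}{2(1+n)},\qquad \Phi(a,n,s):=a+s-\mu\,(a+n\operatorname{sgn}s).$$

The function $\Phi$ is continuous, $\Phi(a,n,0)=a$, and $\Phi(0,0,s)=s$. For $s\ne0$ its partial derivatives are

$$\Phi_a=1-\mu,\qquad \Phi_n=\mu\,\frac{a-\operatorname{sgn}s}{1+n},\qquad \Phi_s=1-\frac{e^{-|s|}}2\cdot\frac{n+a\operatorname{sgn}s}{1+n}.$$

Note that $1-\mu\ge e^{-|s|}$. For $s\neq 0$ we also have

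$$|\Phi_n|\le\mu\quad\text{and}\quad 0\le\Phi_s\le1,\quad\text{with both upper bounds strict if } |a|<n. \tag{3.4}$$

*Step 2: a family of nonexpansive functions.* Fix $\sigma\in\{-1,1\}^\kappa$. We define $g=g_\sigma$ on $X_\alpha$ by transfinite recursion. Put $g=0$ on $X_0$. At successor stages put

$$g(z+te_\alpha):=g(x_\alpha)+\Phi\big(g(z)-g(x_\alpha),\ \|z-x_\alpha\|,\ \sigma_\alpha t\big),\qquad z\in X_\alpha. \tag{3.5}$$

At limit stages extend $g$ by continuity. Write $\Delta(w,w'):=\|w-w'\|-|g(w)-g(w')|$. Together with the recursion we prove the following statement, which also shows that each stage is well defined.

$(H_\alpha)$ *On $X_\alpha$ we have $\Delta\ge0$. If $\Delta(w,w')=0$, then either $w=w'$ or $w,w'\in L_\beta$ for some $\beta<\alpha$.*

Clearly $(H_0)$ holds. Assume $(H_\alpha)$, and put $a(z):=g(z)-g(x_\alpha)$ and $n(z):=\|z-x_\alpha\|$. Since $x_\alpha$ lies on no earlier line, $|a(z)|<n(z)$ for all $z\in X_\alpha\setminus\{x_\alpha\}$. By (3.4),

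$$|g(z+te_\alpha)-g(z+t'e_\alpha)|\le|t-t'|,\quad\text{strictly if } z\ne x_\alpha \text{ and } t\ne t'. \tag{3.6}$$

Next let $z\ne z'$ and $t\ne0$. At least one of $z,z'$ differs from $x_\alpha$. So every strict convex combination $(a,n)$ of $(a(z),n(z))$ and $(a(z'),n(z'))$ satisfies $|a|<n$. By the mean value theorem and (3.4), with $\mu$ evaluated at such a point,

$$|g(z+te_\alpha)-g(z'+te_\alpha)|<(1-\mu)\,|g(z)-g(z')|+\mu\,\|z-z'\|.$$

Combining this with (3.6), we obtain for all $z,z'\in X_\alpha$ and $t,t'\in\mathbb R$ that

$$\Delta(z+te_\alpha,\,z'+t'e_\alpha)\ge e^{-|t|}\Delta(z,z'),\quad\text{strictly if } z\ne z' \text{ and } t\ne0. \tag{3.7}$$

The cases $t=0$ and $z=z'$ of (3.7) follow from (3.6) alone.

Suppose that the left-hand side of (3.7) vanishes for two distinct points. If $z\ne z'$, then $t=t'=0$ by (3.7) and symmetry, so $(H_\alpha)$ applies. If $z=z'$, then $z=x_\alpha$ by (3.6), so both points lie on $L_\alpha$. This proves $(H_{\alpha+1})$.

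Now let $\alpha\le\kappa$ be a limit ordinal. The function $g$ is nonexpansive on the dense subspace $\bigcup_{\beta<\alpha}X_\beta$ of $X_\alpha$, so it extends to $X_\alpha$ with $\Delta\ge0$. It remains to consider distinct points $w,w'\in X_\alpha$ such that one of them, say $w$, lies in no $X_\beta$ with $\beta<\alpha$.

Put $\Delta_\beta:=\Delta(P_\beta w,P_\beta w')$. Choose $\gamma<\alpha$ with $w(\gamma)\ne0$ and $P_\gamma w\ne P_\gamma w'$. By (3.7), we have $\Delta_{\gamma+1}>0$ and $\Delta_{\beta+1}\ge e^{-|w(\beta)|}\Delta_\beta$ for all $\beta<\alpha$. Since $\Delta_\beta$ is continuous at limit ordinals, transfinite induction gives

$$\Delta(w,w')\ge e^{-\|w\|}\Delta_{\gamma+1}>0.$$

Thus $(H_\alpha)$ holds for all $\alpha\le\kappa$.

*Step 3: the metric.* For each $w\in X$, the map $\sigma\mapsto g_\sigma(w)$ is continuous on the compact product space $\{-1,1\}^\kappa$. This follows by induction, using (3.5) at successor stages and the uniform bound $|g_\sigma(w)-g_\sigma(P_\beta w)|\le\|w-P_\beta w\|$ at limit stages. So we may define

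$$d_0(w,w'):=\max_\sigma|g_\sigma(w)-g_\sigma(w')|,\qquad d(w,w'):=\tfrac12\big(d_0(w,w')+\|w-w'\|\big).$$

Then $d$ is a metric satisfying (3.1). Since the maximum is attained, the equality case follows from $(H_\kappa)$ and the identity

$$g_\sigma(x_\alpha+te_\alpha)=g_\sigma(x_\alpha)+\sigma_\alpha t.$$

The restriction of $g_\sigma$ to $X_\alpha$ does not depend on $\sigma_\alpha$, so the same identity gives (3.2).

Finally, $\Phi$ is nondecreasing in $s$. Hence $g_\sigma(z+te_\alpha)\ge g_\sigma(z)$ for one choice of $\sigma_\alpha$, and the reverse inequality holds for the other. This gives $d_0(z+te_\alpha,z')\ge d_0(z,z')$, and (3.3) follows. △

We now place one target point on each line, at a height measured by $d$.

**Proof of Theorem 3.1.** Define recursively

$$C_\alpha:=Z\cup\{y_\beta\mid\beta<\alpha\}\subset X_\alpha,\qquad r_\alpha:=d(x_\alpha,C_\alpha),\qquad y_\alpha:=x_\alpha+r_\alpha e_\alpha,$$

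and put $C:=C_\kappa$. If $z\in X_\alpha$ and $\beta\ge\alpha$, then (3.2) gives

$$d(z,y_\beta)=d(z,x_\beta)+d(x_\beta,C_\beta)\ge d(z,C_\beta).$$

By induction on $\beta$, it follows that

$$d(z,C)=d(z,C_\alpha)\quad\text{for all } z\in X_\alpha. \tag{3.8}$$

Taking $\alpha=0$ shows that $C\cap Y=Z$.

*Proof of* (i). Let $w=x_\alpha+te_\alpha\in X_{\alpha+1}$. By (3.8), (3.2) and the equality case of (3.1),

$$d(w,C)=\min\{r_\alpha+|t|,\ |r_\alpha-t|\}=\|w-y_\alpha\|.$$

So $y_\alpha$ is the only point of $L_\alpha$ in the closure of $C$. As the lines cover $X$, the set $C$ is closed. Any $y\in C\setminus\{y_\alpha\}$ lies outside $L_\alpha$, and therefore

$$\|w-y\|>d(w,y)\ge d(w,C)=\|w-y_\alpha\|.$$

Thus $\Pi(w)=\{y_\alpha\}$ for all $w\in L_\alpha$, which proves (i).

*Proof of* (ii). Fix $\varepsilon>0$. We partition the sets $C_\alpha$ into classes that grow with $\alpha$ and are at mutual $d$-distance at least $2\varepsilon$. At stage $0$ the only class is $Z$, and at limit stages we take unions. The point $y_\alpha$ is treated as follows.

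If $r_\alpha\ge\varepsilon$, then $y_\alpha$ starts a new class. This is allowed, since $d(y_\alpha,C_\alpha)=2r_\alpha$ by (3.2).

If $r_\alpha<\varepsilon$, then exactly one class $A$ of $C_\alpha$ satisfies $d(x_\alpha,A)<\varepsilon$, and so $d(x_\alpha,A)=r_\alpha$. We add $y_\alpha$ to $A$. By (3.2),

$$d(y_\alpha,A)=2r_\alpha<2\varepsilon,\qquad d(z,y_\alpha)=d(z,x_\alpha)+d(x_\alpha,A)\ge d(z,A)\ \text{ for } z\in X_\alpha. \tag{3.9}$$

The second relation, applied to points $z$ of the other classes, shows that the separation is preserved.

In the end $C$ is partitioned into relatively open and closed classes. Let $O$ be one of them, and put $O_\alpha:=O\cap C_\alpha$. Let $\gamma$ be the first ordinal with $O_\gamma\ne\emptyset$. The set $O_\gamma$, which we call the *root* of $O$, is either $Z$ or a singleton. As in (3.8), it follows from (3.9) that $d(z,O)=d(z,O_\alpha)$ for $z\in X_\alpha$ and $\alpha\ge\gamma$.

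Fix $q\in O$ and put $h_\alpha:=d(P_\alpha q,O)$ for $\gamma\le\alpha\le\kappa$. By (3.1), we have $h_{\alpha+1}\ge h_\alpha-|q(\alpha)|$. By (3.9) and (3.3), we also have

$$h_{\alpha+1}=d(P_{\alpha+1}q,O_{\alpha+1})\ge d(P_{\alpha+1}q,O_\alpha)-2\varepsilon\ge h_\alpha+\tfrac12|q(\alpha)|-2\varepsilon.$$

Together these bounds give

$$h_{\alpha+1}\ge h_\alpha+\tfrac12|q(\alpha)|-2\min\{\varepsilon,|q(\alpha)|\}.$$

The function $\alpha\mapsto h_\alpha$ is continuous at limit ordinals, and $h_\kappa=0$. Summing over $\alpha\ge\gamma$, we get

$$h_\gamma+\tfrac12\|q-P_\gamma q\|\le2\omega_q(\varepsilon),\qquad\text{where}\quad \omega_q(\varepsilon):=\sum_{\alpha<\kappa}\min\{\varepsilon,|q(\alpha)|\}.$$

Since $h_\gamma=d(P_\gamma q,O_\gamma)$, inequality (3.1) now bounds the norm distance from $q$ to the root:

$$\operatorname{dist}(q;O_\gamma)\le4\omega_q(\varepsilon). \tag{3.10}$$

By dominated convergence, $\omega_q(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

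Let $p\ne q$ belong to a connected subset of $C$. They lie in the same class for every $\varepsilon$. For small $\varepsilon$ we have $4\omega_p(\varepsilon)+4\omega_q(\varepsilon)<\|p-q\|$, so by (3.10) the root of this class is not a singleton. Hence the root is $Z$. Letting $\varepsilon\downarrow0$ in (3.10) gives $p,q\in Z$.

*Proof of* (iii). Each $z\in Y$ lies on some line $L_\alpha$ and hence equals $x_\alpha$. Since $\|y_\alpha\|\ge\|z\|$, the set $C$ is unbounded.

Let $w\in L_\beta\setminus C$, let $v\in Y$ be a unit vector, and let $\delta>0$. The points $w+sv$, $0<s<\delta$, belong to $X_{\beta+1}$ and lie on $\mathfrak c$ different lines. One of them therefore lies on a line $L_\alpha$ with $\alpha>\beta$, and so equals $x_\alpha$. Then $\|x_\alpha-w\|<\delta$, while

$$\|y_\alpha-y_\beta\|\ge r_\alpha=T(x_\alpha)\ge T(w)-\delta.$$

Thus $\Pi$ is discontinuous at $w$. △

Particular choices of $Y$ and $Z$ give the answer to (Q1).

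**Corollary 3.4 (totally disconnected Chebyshev sun).**

(i) *The space $\ell_1(\mathfrak c)$ contains an unbounded totally disconnected Chebyshev sun. Its projection is discontinuous at every out-of-set point, and $\Pi(\cdot,\varepsilon)$ has no continuous selection for any $\varepsilon>0$.*

(ii) *Every nonempty connected separable complete metric space is isometric to a connected component of a Chebyshev sun in $C[0,1]\oplus_1\ell_1(\mathfrak c)$.*

**Proof.** For (i), apply Theorem 3.1 with $Y=\mathbb R$ and $Z=\{0\}$. Every continuous map $X\to C$ is then constant. A constant selection of $\Pi(\cdot,\varepsilon)$ would be within distance $\varepsilon$ of all points of $C$, which is unbounded.

For (ii), embed the given space isometrically onto a set $Z\subset Y=C[0,1]$ by the Banach–Mazur theorem. The set $Z$ is closed by completeness, so Theorem 3.1 applies. △

**Remark 3.5 (scope of the construction).** Corollary 3.4 shows in particular that strict suns need not be connected. Our proof needs uncountably many coordinates. It does not decide whether a separable or a reflexive Banach space can contain a disconnected Chebyshev sun.

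## 4 Homotopy Types of Suns via Polyhedral Dynamics

In finite dimensions an everywhere single-valued projection is continuous, so Chebyshev suns are contractible. We now drop uniqueness and determine which polyhedral homotopy types are compatible with (1.3). The parameter $\theta$ below measures the asymmetry of the dynamics.

**Proposition 4.1 (realization of a complex by a sun).** *Let $K$ be a finite simplicial complex with $k$ vertices that has at least one nonface. Suppose that every nonface has at least $\nu$ vertices, and let $\theta\ge1$ and $l\in\mathbb N$ satisfy*

$$(1+\theta)(l+k-1)\le\theta\nu l. \tag{4.1}$$

*Then there are a space $X$ of dimension $\sum_N(l|N|-1)$, where $N$ runs over the nonfaces, a polyhedral dynamics $F\subset X$ with $-F\subset\theta F$, and a compact polyhedral sun for $F$ that is homotopy equivalent to $K$.*

**Proof.** Let $V$ be the vertex set. Let $I$ consist of all triples $(N,a,b)$, where $N$ is a nonface, $a\in N$, and $b\in\{1,\dots,l\}$. The triples with a fixed $N$ form a *block*, and those with a fixed $a$ form the *row* $R_a$. Every row is nonempty, since $V$ itself is a nonface.

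Let $X\subset\mathbb R^I$ consist of the vectors whose sum over each block is zero. Define

$$F:=\{u\in X\mid -1\le u_i\le\theta\ \text{ for all } i\},\qquad Q:=\{y\in X\mid y_i\ge-1\ \text{ for all } i\},$$

$$C_a:=\{y\in Q\mid y_i=-1\ \text{ for all } i\in R_a\},\qquad C:=\bigcup_{a\in V}C_a.$$

Clearly $-F\subset\theta F$. The set $Q$ is a product of simplices, one for each block, and the sets $C_a$ are faces of $Q$.

For $S\subset V$, the intersection $\bigcap_{a\in S}C_a$ is empty exactly when the rows $R_a$, $a\in S$, cover some block. This means that $S$ contains a nonface. By the nerve theorem, $C$ is homotopy equivalent to $K$.

It remains to prove that $C$ is a sun. For $t\ge0$, the inequality $\rho_F(y-x)\le t$ means that $x_i-t\le y_i\le x_i+\theta t$ for all $i$. Consequently,

$$T(x)\ge h(x):=1+\min_{a\in V}\ \max_{i\in R_a}x_i\quad\text{for all } x\in X. \tag{4.2}$$

We also have $T\ge T_Q$, where $T_Q$ is the minimal time function of the target $Q\supset C$.

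Fix $x\notin C$ and put $t:=\max\{h(x),T_Q(x)\}\le T(x)$. Choose $a$ attaining the minimum in (4.2). From each row choose one index at which $x_i$ is largest in that row, and let $M$ be the set of these $k$ indices. Then

$$x_i\le t-1\ \text{ for } i\in R_a,\qquad x_i\ge h(x)-1\ \text{ for } i\in M. \tag{4.3}$$

Define $y^-,y^+\in\mathbb R^I$ by

$$y_i^-:=\max\{x_i-t,\,-1\},\qquad y_i^+:=\begin{cases}y_i^-&\text{if } i\in R_a\cup M,\\ x_i+\theta t&\text{otherwise.}\end{cases}$$

Since $t\ge T_Q(x)$, there is $q\in Q$ with $y_i^-\le q_i\le x_i+\theta t$ for all $i$. Therefore $y_i^-\le y_i^+\le x_i+\theta t$, and every block sum of $y^-$ is nonpositive.

A block has at least $\nu l$ indices, and the number $m$ of those in $R_a\cup M$ is at most $l+k-1$. The block sum of $x$ is zero. So the block sum of $y^+$ is at least $-mt+(\nu l-m)\theta t$, which is nonnegative by (4.1).

Interpolating between $y^-$ and $y^+$ separately in each block, we find $y\in X$ with $y^-\le y\le y^+$. By (4.3), $y\in C_a$. Also $\rho_F(y-x)\le t$. Hence $T(x)=t$ and $y\in\Pi(x)$.

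We claim that $y$ is solar. If $t=T_Q(x)$, then $y$ is a projection of $x$ onto the convex set $Q$. Proposition 2.1(i) gives $T(x^s)\ge T_Q(x^s)\ge st$ for $s\ge1$.

Otherwise $t=h(x)$, and (4.3) gives $y_i=x_i-t$ for $i\in M$. Thus $x^s_i=y_i+st\ge st-1$ on $M$. Since $M$ meets every row, $T(x^s)\ge h(x^s)\ge st$. In both cases (2.1) holds. △

We are ready for the main finite-dimensional result.

**Theorem 4.2 (classification of polyhedral homotopy types of suns).** *For a compact polyhedron $P$ the following are equivalent:*

(a) *$P$ is connected;*

(b) *$P$ is homotopy equivalent to a sun in some finite-dimensional normed space;*

(c) *$P$ is homotopy equivalent to a compact polyhedral sun in some finite-dimensional polyhedral normed space.*

*Furthermore, for each $\theta>1$, every compact polyhedron, connected or not, is homotopy equivalent to a compact sun for some finite-dimensional dynamics with $-F\subset\theta F$.*

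**Proof.** The implication (c)⇒(b) is trivial, and (b)⇒(a) follows from the Koshcheev–Brown theorem. In the remaining assertions we may assume that $P$ is not contractible, since a singleton is a sun. Then every complex homotopy equivalent to $P$ has a nonface.

If $P$ is connected, Lemma 2.2 replaces it by a complex whose nonfaces have at least three vertices. Apply Proposition 4.1 with $\theta=1$, $\nu=3$ and $l=2k-2$. The resulting dynamics is symmetric, which proves (c).

For an arbitrary complex we can take $\nu=2$. If $\theta>1$, then $1+\theta<2\theta$, so (4.1) holds for large $l$. This proves the last assertion. △

The simplest instance already answers (Q2).

**Corollary 4.3 (a sun with the homotopy type of a circle).** *A hyperplane of $\ell_\infty^{12}$, with the induced norm, contains a compact sun homotopy equivalent to a circle. For all sufficiently small $\varepsilon>0$, its approximate projection $\Pi(\cdot,\varepsilon)$ has no continuous selection.*

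**Proof.** Use the construction of Proposition 4.1 for the boundary of a triangle, with $k=\nu=3$, $\theta=1$ and $l=4$. There is a single block, and it has twelve indices.

A continuous selection $p\colon X\to C$ of $\Pi(\cdot,\varepsilon)$ moves each point of $C$ by at most $\varepsilon$. A compact polyhedron is a neighborhood retract, so for small $\varepsilon$ the map $p|_C$ is homotopic in $C$ to the identity. But $p|_C$ factors through the contractible space $X$, a contradiction. △

## 5 Asymmetric Dynamics and Absence of Neighborhood Retractions

The standing assumptions do not require $F$ to be symmetric. In this generality a polyhedral target can be prescribed up to homeomorphism.

**Theorem 5.1 (classification of polyhedra that are suns).** *A compact polyhedron $P$ with more than one point is homeomorphic to a sun for some finite-dimensional dynamics if and only if it has no isolated points. In that case the dynamics can be taken to be a simplex, and the sun to be a union of its faces.*

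**Proof.** Necessity is Proposition 2.1(ii). For sufficiency, let $K$ be the barycentric subdivision of a triangulation of $P$, with vertices $1,\dots,m$. Every vertex of $K$ has a neighbor, and every nonface of $K$ contains two nonadjacent vertices.

For $z\in[-1,\infty)^m$ write $S(z):=\{j\mid z_j>-1\}$. Define

$$X:=\Big\{x\in\mathbb R^m\,\Big|\,\sum_jx_j=0\Big\},\qquad F:=X\cap[-1,\infty)^m,\qquad C:=\{y\in F\mid S(y)\in K\}.$$

Then $F$ is a simplex, $C$ is a geometric realization of $K$, and $\rho_F(y-x)=\max_j(x_j-y_j)$.

Fix $x\notin C$ and put $t:=T(x)$. It suffices to find $y\in\Pi(x)$ and a set $J$ of indices such that

$$y_j=x_j-t\ \text{ for all } j\in J,\qquad\text{and each } z\in C \text{ has } z_j\le y_j \text{ for some } j\in J. \tag{5.1}$$

Indeed, (5.1) gives $\rho_F(z-x^s)\ge y_j+st-z_j\ge st$, which is (2.1).

Put $y_j^-:=\max\{x_j-t,-1\}$ and $S:=S(y^-)$. The nonempty set $\Pi(x)$ consists of the points of $C$ that dominate $y^-$ coordinatewise. Hence $S\in K$ and $\sum_jy_j^-\le0$.

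Suppose first that $\sum_jy_j^-=0$. Take $y:=y^-$ and $J:=S$, which is nonempty. Every $z\in F$ satisfies

$$\sum_{j\in S}z_j\le m-|S|=\sum_{j\in S}y_j,$$

so (5.1) holds.

Suppose next that $\sum_jy_j^-<0$. We claim that $S':=\{j\mid x_j-t\ge-1\}$ is a nonface. For $t'<t$ close to $t$, the vector $z$ with coordinates $\max\{x_j-t',-1\}$ has a negative sum and satisfies $S(z)=S'$. If $S'$ were a face, raising one suitable coordinate of $z$ would produce a point of $C$. This would give $T(x)\le t'$, which proves the claim.

Choose nonadjacent vertices $i,j\in S'$. There is a vertex $v\notin\{i,j\}$ with $S\cup\{v\}\in K$. If $S\not\subset\{i,j\}$, take $v\in S\setminus\{i,j\}$. Otherwise we may assume that $S\subset\{i\}$, and we take for $v$ a neighbor of $i$.

Raise the coordinate $v$ of $y^-$ until the sum becomes zero. The resulting point $y$ belongs to $\Pi(x)$. Every $z\in C$ has $z_i=-1$ or $z_j=-1$, so (5.1) holds with $J:=\{i,j\}$. △

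**Remark 5.2 (special cases).** Every smooth closed manifold of positive dimension can be triangulated, and so it is homeomorphic to a sun for a simplex. At the other extreme, two opposite edges of a tetrahedron form a disconnected sun for that tetrahedron. This last example is close in spirit to Tsar'kov's example [16], and we claim no priority for it.

Under the hypotheses of [12], the minimal time projection retracts a neighborhood of the target onto the target. Our last example shows that a sun may admit no neighborhood retraction at all, even for a norm in finite dimensions.

**Example 5.3 (a sun that is not a neighborhood retract).** *There is an unbounded sun in a twelve-dimensional polyhedral normed space that is not a retract of any of its neighborhoods.*

**Proof.** Let $H$ be the space of real $3\times4$ matrices whose entries sum to zero. Give $X:=H\times\mathbb R$ the norm $\|x\|_\infty+|r|$. Put $Z:=\{0\}\cup\{1/k\mid k\in\mathbb N\}$ and define

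$$g(x,r):=\min_a\max_bx_{ab}+\operatorname{dist}(r;Z),\qquad C:=\{g\le0\}.$$

The function $g$ is nonexpansive, so $T\ge g$.

Given $(x,r)\notin C$, mark the four entries of a row attaining the minimum and one largest entry in each of the other two rows. Let $v\in H$ equal $1$ at the six marked entries and $-1$ at the other six. Then

$$g(x+\tau v,r)=g(x,r)+\tau\quad\text{for all } \tau\in\mathbb R.$$

Hence $(x-g(x,r)v,\,r)$ is a solar point for $(x,r)$, and $C$ is a sun.

Let $E\subset X$ be the three-dimensional subspace in which the rows are constant, with values $\xi_1,\xi_2,\xi_3$ summing to zero. Replacing each entry by the mean of its row does not increase $g$. This operation therefore retracts $C$ onto $C\cap E$. Consider the sets

$$W_k:=\Big\{(\xi,r)\in E\ \Big|\ \tfrac1{k+1}<r<\tfrac1k,\ \ \min_a\xi_a>-\operatorname{dist}(r;Z)\Big\}.$$

They are nonempty, bounded and open in $E$. They miss $C$, their boundaries lie in $C$, and they shrink to the origin, which belongs to $C$.

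A retraction of a neighborhood of $C$ onto $C$ would thus give, for large $k$, a continuous map $\overline{W_k}\to E\setminus W_k$ equal to the identity on $\operatorname{bd}W_k$. Such a map has Brouwer degree one at each point of $W_k$, so its image contains $W_k$. This is a contradiction. △
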